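# One Constant Priority Is Asymptotically Throughput Optimal for Small Independent Flows under Primary Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximal scheduling with a constant priority, where links are served greedily in one fixed order. Under primary interference the known guarantee is half of the optimal stability region. We show that this loss vanishes for single-hop traffic with independent Bernoulli arrivals and small link rates. For every $\epsilon>0$ there is an $\eta>0$ with the following property. In any network with node loads at most $1-\epsilon$ and total rate at most $\eta$ between any two nodes, a greedily computed constant priority stabilizes all queues. Every link has mean waiting time $O(\epsilon^{-3})$ and an exponential waiting time tail, with constants independent of the network. In a large $N\times N$ switch with rates $O(1/N)$, the lexicographic order has the same properties. Stability and bounded delay extend to links that occupy up to $r$ nodes. We also show that independence cannot be dropped. Our threshold $\eta$ is very small, so the results are asymptotic.

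## I. Introduction

Max-weight scheduling attains the optimal stability region of a wireless network [3], but it needs the queue lengths and a global optimization in each slot. Maximal scheduling needs neither. Under primary interference it is stable when all node loads are below $1/2$ [4], [5], and its mean delay is then independent of the network size [6].

Li and Negi [1], [2] proposed to improve maximal scheduling through priorities. They showed that a random priority, redrawn in each slot and shared by all links, attains the optimal region. A constant priority needs no such coordination. For it they proved stability when each link and its higher priority neighbors have total rate below one. In a large switch with uniform traffic, this condition fails just above load $1/2$ for every order. Their delay analysis, which assumes independent arrivals, is confined to the same region.

In this paper we show that one constant priority supports any load below capacity, provided that the arrivals are independent Bernoulli processes and the individual rates are small enough. The order must be *layered*, which means that no node has much of its traffic concentrated in one part of the order. A greedy algorithm always finds such an order.

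We also obtain delay guarantees for every link, including the one with the lowest priority. Consider an $N\times N$ switch with rates $O(1/N)$ and fixed load $1-\epsilon$. Let the inputs choose in turn, each taking the lowest numbered free output for which it has a packet. We prove that for large $N$ this rule is stable, with mean total backlog at most $30N/\epsilon^3$. For comparison, the bounds for the batching policies of [7], [8], [9] carry an extra factor $\log N$ at fixed load. Those bounds depend better on $\epsilon$, and they allow $\epsilon$ to shrink quickly with $N$.

Throughput optimal policies that see only which queues are empty were found for some special interference graphs in [10]. The regime of many small flows was studied for CSMA with tuned attempt probabilities in [11]. The closest work in method concerns random greedy packing [12] and edge coloring. Dudeja, Goswami and Saks [13] proved that giving each edge a uniformly random free color is nearly optimal, for dense graphs and for randomly ordered graphs of large degree. In our problem the colors are time slots, and two new difficulties appear. A packet takes the *first* free slot, so busy slots cluster. Also, stability concerns an infinite horizon, over which rare backlogs occur and can spread.

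The proof first treats an auxiliary system that drops packets after a deadline. This system is locally a tree, by a branching argument of the kind used in [12]. On the tree we control clustering with a variant of the bicriterion concentration inequality of Alon et al. [14]. We then remove the deadlines. Along the priority order, the density $\xi$ of disagreements between the two systems grows at rate $O(\xi\log(1/\xi))$. As in Osgood's uniqueness criterion for differential equations, this is slow enough to keep it small.

Section II gives the model. Section III presents the priority assignment and the main theorem. Section IV analyzes the system with deadlines, and Section V removes them. Section VI concludes.

## II. System Model

### A. Network Model

The network has a finite set $V$ of nodes and a finite set $E$ of links. Each link $i$ occupies between $2$ and $r$ nodes, and we write $u\in i$ if it occupies $u$. Two links conflict if and only if they share a node. The case $r=2$ is primary interference. The $N\times N$ switch has one link for each pair of an input and an output.

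### B. Traffic Model

Traffic is single-hop. Let $A_i(t)=1$ if a packet joins link $i$ just before slot $t\in\mathbb Z$, and $A_i(t)=0$ otherwise. We call this packet $(i,t)$. Unless stated otherwise, all the $A_i(t)$ are independent, with means $a_i>0$. We assume

$$\sum_{i\ni u}a_i\le 1-\epsilon\quad\text{for all }u\in V,\tag{1}$$

$$\sum_{i\ni u,v}a_i\le\eta\quad\text{for all }u\ne v.\tag{2}$$

Condition (1) holds throughout $(1-\epsilon)\mathcal A_{\max}$, where $\mathcal A_{\max}$ is the optimal stability region. Condition (2) says that flows are small. In particular, $a_i\le\eta$.

### C. Scheduling Model

Given a constant priority, we number the links so that $j<i$ means that $j$ has the higher priority. In each slot the links are considered in this order. A link sends its oldest packet if it has one and none of its nodes is already in use.

For $u\in i$, let $B_{u,i}$ be the set of slots in which $u$ is used by a link $j<i$. The slots available to $i$ are

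$$S_i=\mathbb Z\setminus\bigcup_{u\in i}B_{u,i}.$$

These sets depend only on arrivals at links $j<i$. We order packets by link and then by arrival time, and *earlier* always refers to this order. The scheduler then has an equivalent description: packet $(i,t)$ takes the first slot $s\ge t$ in which no earlier packet uses any of its nodes.

The network is *stable* if it has a stationary regime, and the process started from any queue lengths agrees with that regime after an almost surely finite time. This implies rate stability. In the stationary regime, $Q_i$ is the queue length at the start of a slot, and $W_i$ is the waiting time $s-t$ of a packet of link $i$.

## III. Scheduling with a Layered Priority

### A. Priority Assignment

A priority is *$(H,\eta)$-layered* if there are heights $h_i\in[0,H]$ with two properties. First, $h_j\le h_i$ whenever $j<i$ and the two links conflict. Second, for every node $u$ and all $x\le y$,

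$$\sum_{i\ni u:\ x\le h_i\le y}a_i\le y-x+\eta.\tag{3}$$

Let $\psi\ge0$ be continuous and nondecreasing. Integrating (3) over the upper level sets of $\psi$ in $[0,h_i]$ gives, for $u\in i$,

$$\sum_{j\ni u,\ j\le i}a_j\psi(h_j)\le\int_0^{h_i}\psi(x)\,dx+\eta\,\psi(h_i).\tag{4}$$

Suppose the links are divided into levels $1,\dots,K$, and each node has load at most $H/K$ in each level. Give level $k$ the height $kH/K$. Then any order that lists the levels in turn is $(H,H/K)$-layered. The following algorithm finds such levels.

> **Algorithm 1: Layered-Priority $(E,\mathbf a,K)$**
>
> 1. Start with $K$ empty levels.
> 2. Take the links in any order. Put each into a level in which all of its nodes currently have load less than $r/K$.
> 3. Return the links in order of level, with ties broken arbitrarily.

By (1), each node rules out fewer than $K/r$ levels, so step 2 always succeeds. If all $a_i\le1/K$, each node ends with load at most $(r+1)/K$ in each level.

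### B. Performance Guarantee

The following is our main result. It is proved in Sections IV and V. Throughout, we put

$$\kappa=\epsilon^{r+1}/2^{r+2}.$$

*Theorem 1:* For every $r\ge2$, $\epsilon\in(0,1)$ and $H>0$ there are constants $\eta,c,C>0$ with the following property. Take any network with independent Bernoulli arrivals satisfying (1) and (2), and any $(H,\eta)$-layered priority. Then the network is stable, and for every link $i$ and all integers $x,b\ge1$,

$$\Pr(W_i\ge x)\le Ce^{-cx},\qquad \Pr(Q_i\ge b)\le(Ca_i)^b,\qquad \mathbb EW_i\le1+\frac{1+\log r}{\kappa}.$$

In particular, the queue overflow exponent of link $i$, which is the QoS measure of [1], is at least $\log(1/a_i)-\log C$. We give two applications.

*1) General Networks:*

*Corollary 1:* For every $r$ and $\epsilon$ there are $K$ and $\eta>0$ such that, under (1) and (2), the conclusions of Theorem 1 hold in both of the following cases, with constants depending only on $r$ and $\epsilon$:

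(a) for the priority returned by Layered-Priority;

(b) with probability at least $1-1/|V|$, for a uniformly random order that is drawn once, provided also that $\max_i a_i\le\eta/\log|V|$.

*Proof:* Let $\eta_1$ be the threshold of Theorem 1 for $H=r+1$. Take $K=\lceil H/\eta_1\rceil$ and $\eta\le1/K$. This proves (a).

For (b), generate the order by assigning independent uniform levels and breaking ties at random. By the Chernoff bound, a given node has load above $2/K$ in a given level with probability at most $\exp(-1/(3K\max_i a_i))$. A union bound gives failure probability at most $K|V|^{1-1/(3K\eta)}$, which is at most $1/|V|$ for small $\eta$. ∎

*2) Switches:*

The lexicographic order on the links $(u,v)$ of a switch is the wavefront arbiter [15] with its starting cell held fixed. It does not depend on the rates.

*Corollary 2:* Fix $\epsilon\in(0,1)$ and $\mu>0$, and let $N$ be sufficiently large. The lexicographic priority stabilizes the $N\times N$ switch for every rate matrix with row and column sums at most $1-\epsilon$ and entries at most $\mu/N$. The mean total backlog is at most $30N/\epsilon^3$.

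*Proof:* The heights $h_{(u,v)}=\mu(u+v)/N$ show that the order is $(2\mu,\mu/N)$-layered. Theorem 1 applies with $\kappa=\epsilon^3/16$. By Little's law, $\mathbb EQ_i=a_i(\mathbb EW_i+1)\le30a_i/\epsilon^3$. ∎

### C. The Role of Independence

Corollary 2 fails if we keep the law of each link's arrival process and change only the dependence between links.

*Proposition 1:* Let $N\ge3$ and $\frac{N}{2(N-1)}\le\rho\le1-\frac1{(N-1)^2}$. For every constant priority on the $N\times N$ switch, there are arrival vectors, i.i.d. over time with Bernoulli$(\rho/N)$ entries, under which one link of the initially empty switch is never served.

*Proof:* Let $i$ be the lowest priority link, and give it independent arrivals. In each slot, draw a uniform perfect matching that avoids $i$. A link that meets $i$ appears in it with probability $1/(N-1)$. A link disjoint from $i$ appears with probability $(N-2)/(N-1)^2\ge\rho/N$, and we thin these links so that each is kept with overall probability $\rho/N$.

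The matching has exactly two links that meet $i$. Keep each with probability $\rho(N-1)/N\ge1/2$, in such a way that at least one is always kept. Give one packet to each kept link. All these packets are sent at once, and they block $i$ in every slot. ∎

## IV. Scheduling with Deadlines

In this section and the next, we assume (1), (2) and an $(H,\eta)$-layered priority.

Give each link an integer deadline $1\le L_i\le L$, and call $[t,t+L_i)$ the *window* of $(i,t)$. The *deadline system* has the same arrivals and the same packet order as the original system. Each packet takes the first slot of its window in which no earlier packet uses any of its nodes. If there is no such slot, it is dropped. We write $\tilde B_{u,i}$ and $\tilde S_i$ for the busy and available sets in this system.

### A. Chains of Dependence

*Lemma 1:* Let $T\ge1$ and $\eta\le1/(4rT)$. For every link $i_0$ and every $k\ge0$,

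$$T^k\sum a_{i_1}\cdots a_{i_k}\le2^{-k}\exp(4rTh_{i_0}),$$

where the sum is over all sequences $u_1,i_1,\dots,u_k,i_k$ with $i_l\le i_{l-1}$ and with $u_l$ a common node of $i_{l-1}$ and $i_l$.

*Proof:* Put $\lambda=4rT$. By (4), for every link $i$,

$$T\sum_{u\in i}\ \sum_{j\ni u,\ j\le i}a_je^{\lambda h_j}\le rT\Big(\frac1\lambda+\eta\Big)e^{\lambda h_i}\le\tfrac12e^{\lambda h_i}.$$

The claim follows by induction on $k$. ∎

A *chain* of length $k$ from a pair $(i_0,t_0)$ is a sequence of packets $(i_1,t_1),\dots,(i_k,t_k)$ in which each is earlier than its predecessor, shares a node with it, and satisfies $|t_l-t_{l-1}|<L$. The packets of a chain are distinct. So if $\eta\le1/(8rL)$, Lemma 1 with $T=2L$ gives

$$\Pr\big(\text{there is a chain of length }k\text{ from }(i_0,t_0)\big)\le2^{-k}e^{8rLH}.\tag{5}$$

The fate of a packet in the deadline system is determined by the packets on its chains. By (5), there are almost surely finitely many of these. Hence the deadline system is well defined on all of $\mathbb Z$, and it is stationary.

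### B. The Tree Model

For $u\in i$ we define a random tree $\mathcal T(u,i)$ and a stationary random set $B^*_{u,i}$, by recursion on $i$. The root is a copy of node $u$. For each $j<i$ with $u\in j$ and each $t\in\mathbb Z$, independently with probability $a_j$, the root carries a packet $(j,t)$. This packet also occupies the roots of its own independent copies of $\mathcal T(v,j)$, one for each other node $v$ of $j$.

The *list* of the packet is its window minus the sets $B^*_{v,j}$ of these copies. The packets at the root, in order, take the first slot of their list that is not yet taken at the root, if there is one. The set of slots taken is $B^*_{u,i}$.

This is exactly the deadline rule, run on the tree. It is well defined, because stretches of $L$ slots without arrivals split the packets at the root into finite groups that do not interact. Different packets at the root have independent lists.

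The next lemma is the key estimate. Its bound does not depend on the deadlines or on the law of the lists.

*Lemma 2:* If $\eta\le1/2$, then for every finite set $U$ of slots,

$$\Pr\big(|U\setminus B^*_{u,i}|<\epsilon|U|/2\big)\le e^{-\epsilon^2|U|/8}.$$

*Proof:* Let $F=|U\cap B^*_{u,i}|$. It is a function of independent coordinates, one for each pair $(j,t)$ at the root. Each coordinate is either "absent" or a list.

We claim that adding one packet, with any list, increases $F$ by $0$ or $1$. Let $B$ and $B'$ be the sets of slots taken so far without and with this packet. Just after its turn, $B\subseteq B'$ and $|B'\setminus B|\le1$. A later packet acts identically in the two runs, unless in the first run it takes the slot in $B'\setminus B$. In that case it takes at most one other slot in the second run. So both properties persist, which proves the claim.

Put $\theta=\epsilon/2$ and $g=(e^\theta-1)/\theta<2$. Let $\mathbb E'$ denote expectation when the arrival probabilities at the root are multiplied by $g$, with the laws of the lists unchanged. Fix all coordinates except one, which has arrival probability $a$. Then $F=F_0$ if that packet is absent, and $F=F_0+d$ if it is present, where $d\in[0,1]$ depends on its list. By convexity, $e^{\theta d}-1\le\theta gd$. Averaging over this one coordinate therefore gives

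$$\mathbb Ee^{\theta F}\le e^{\theta F_0}(1+\theta ga\,\mathbb Ed)\le e^{\theta\mathbb E'F}.$$

The averaged function $\mathbb E'F$ again has increments in $[0,1]$ in the remaining coordinates. Treating the coordinates one at a time, we obtain

$$\mathbb Ee^{\theta F}\le e^{\theta\mathbb E'F}\tag{6}$$

for the full expectations. To justify this for infinitely many coordinates, keep only those with $|t|\le m$ and let $m\to\infty$. Under both laws the packets split into finite groups, so $F$ is eventually constant in $m$, and bounded convergence applies. Inequality (6) is our variant of [14, Theorem 3].

The modified model is also stationary. So the probability that slot $0$ is taken in it equals

$$\sum_j\sum_t{\Pr}'\big((j,t)\text{ takes }0\big)=\sum_j\sum_s{\Pr}'\big((j,0)\text{ takes }s\big)\le\sum_{j\ni u}ga_j\le g(1-\epsilon).$$

Hence $\mathbb Ee^{\theta F}\le\exp\big((1-\epsilon)(e^\theta-1)|U|\big)$. Since $(1-\epsilon)e^\theta\le1$, we have $(1-\epsilon)(e^\theta-1)\le(1-\epsilon)\theta+\theta^2/2$. Markov's inequality now gives

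$$\Pr\big(F>(1-\epsilon/2)|U|\big)\le e^{(\theta^2-\theta\epsilon)|U|/2}=e^{-\epsilon^2|U|/8}.\qquad\blacksquare$$

Take independent sets $B^*_{u,i}$ for the nodes $u\in i$. Apply Lemma 2 to each in turn, with $U$ replaced by the slots that are still uncovered. As long as each step succeeds, at least a fraction $\epsilon/2$ of these slots survives. Therefore

$$\Pr\Big(U\subseteq\bigcup_{u\in i}B^*_{u,i}\Big)\le re^{-\kappa|U|}.\tag{7}$$

For small flows this bound carries over to the network.

*Lemma 3:* For every $\zeta>0$ there are an integer $R\ge L$ and an $\eta_0>0$, depending only on $r,H,L,\zeta$, such that the following holds when $\eta\le\eta_0$. For all $i$, $t$ and $1\le x\le L$, the event $\{\tilde S_i\cap[t,t+x)=\emptyset\}$ is contained in an event that has probability at most $re^{-\kappa x}+\zeta$ and depends only on arrivals in $[t-R,t+R]$.

*Proof:* See the Appendix. ∎

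## V. Stability and Delay

### A. Choice of Deadlines

We give much longer deadlines to higher priority links, since their disagreements have more room to spread. Put $\gamma=180r/\kappa$, and fix any $\Lambda\ge1$ with $\Lambda e^{-\Lambda}\le\kappa/(8r)$. For $x\in[0,H]$ define

$$\ell(x)=\Lambda e^{\gamma(H-x)},\qquad\xi(x)=e^{-\ell(x)},\qquad\psi(x)=\ell(x)\xi(x).$$

Then $\xi'=\gamma\psi$, the function $\psi$ is increasing, and $\psi\le\Lambda e^{-\Lambda}\le1$. Set

$$\xi_i=\xi(h_i),\quad\xi_0=\xi(0),\quad L_i=\lceil\ell(h_i)/\kappa\rceil,\quad L=\lceil\ell(0)/\kappa\rceil.$$

We have $\xi_0\le\xi_i\le1/(8r)$, and

$$e^{-\kappa L_i}\le\xi_i,\qquad L_i\xi_i\le\frac{2\psi(h_i)}{\kappa}\le\frac1{4r}.\tag{8}$$

Take $R$ and $\eta_0$ from Lemma 3 with $\zeta=\xi_0/2$. Put $\sigma=1/(4L)$ and $c=\xi_0^2/(12R)$, so that $c\le\sigma/2$ and $c\le\xi_0/12$. Choose $\eta$ so small that

$$\eta\le\min\{\eta_0,\ c/6\},\qquad(\gamma/10+8L)\,\eta\le\xi_0/10.\tag{9}$$

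For an interval $I$ of $n$ slots, let $Y_i(I)$ be the number of $t\in I$ for which the window of $(i,t)$ contains no slot of $\tilde S_i$. By Lemma 3 and (8), $Y_i(I)$ is at most a sum of $n$ indicators, each with mean at most $r\xi_i+\xi_0/2$. These indicators are independent within each residue class modulo $2R+1$. By Hölder's inequality and Hoeffding's lemma, their sum exceeds its mean by $y$ with probability at most $\exp(-2y^2/((2R+1)n))$. Taking $y=\xi_0n/2$ gives

$$\Pr\big(Y_i(I)>(r+1)\xi_in\big)\le e^{-cn}.\tag{10}$$

Finally, let

$$C_1=\frac{r+2}{1-e^{-c}},\qquad C_2=1+\frac{C_1}{1-e^{-c}}+\frac{100(r+1)}{\xi_0}.$$

Choose $n_0\ge4L$ with $C_2e^{-cn_0}\le1$, and put $\beta(n)=e^{-c(n-n_0)}$. All these constants depend only on $r,\epsilon,H$ and $\Lambda$.

### B. Removing the Deadlines

We build the stationary regime of the original system one link at a time. Once it is built for all links $j<i$, define the disagreement sets

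$$Z_{u,i}=B_{u,i}\,\triangle\,\tilde B_{u,i}.$$

Call link $i$ *good* if the regime is built for all $j<i$ and, for every $u\in i$ and every interval $I$ of any length $n$,

$$\Pr\big(|Z_{u,i}\cap I|>\xi_in\big)\le\beta(n).\tag{11}$$

*Lemma 4:* If $i$ is good, then for every interval $I$ of $n$ slots,

$$\Pr(|S_i\cap I|<\sigma n)\le(r+1)\beta(n).\tag{12}$$

Moreover, the stationary regime extends to link $i$, and $\Pr(W_i\ge x)\le C_1\beta(x)$ for all $x\ge1$.

*Proof:* For (12) we may assume $n>n_0$. By (10) and (11), with probability at least $1-(r+1)\beta(n)$ we have $Y_i(I)\le n/4$ and $|Z_{u,i}\cap I|\le\xi_in$ for all $u\in i$.

Assume this event. At least $3n/4$ windows of link $i$ lie inside $I$, and at least $n/2$ of these meet $\tilde S_i$. Each slot lies in $L_i$ windows, so $|\tilde S_i\cap I|\ge n/(2L_i)$. By (8), at most $r\xi_in\le n/(4L_i)$ of these slots are missing from $S_i$. This proves (12).

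The pair $(A_i,S_i)$ is stationary and ergodic, being a shift-equivariant function of i.i.d. arrivals. By (12), $S_i$ has density at least $\sigma>a_i$. Under these conditions, Loynes' theorem [16] states that

$$Q_i(t)=\sup_{s\le t}\Big(\sum_{m=s}^tA_i(m)-|S_i\cap[s,t)|\Big)\tag{13}$$

is a finite stationary solution of the queueing recursion. It also states that this queue empties infinitely often in both directions of time, and that a solution with any initial length agrees with it after a finite time.

Suppose that packet $(i,t)$ waits at least $x$ slots. Let $s\le t$ be the last time at which all packets that joined link $i$ before time $s$ have left. Then every slot of $S_i\cap[s,t+x)$ is used by a packet that arrived in $[s,t)$.

Put $n=t+x-s$. Either $|S_i\cap[s,t+x)|<\sigma n$, or at least $\sigma n$ packets arrive at link $i$ in $[s,t)$. For fixed $s$, both events are independent of $A_i(t)$. The second has probability at most $e^{-\sigma n+2\eta n}\le e^{-cn}\le\beta(n)$. Summing $(r+2)\beta(n)$ over $n\ge x$ gives $C_1\beta(x)$. ∎

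*Lemma 5:* If all links $j<i$ are good, then $i$ is good.

*Proof:* By Lemma 4, the regime is built for all $j<i$. Fix $u\in i$ and $I=[0,n)$. We may assume $n>n_0$. Put

$$J=[-2n,n),\qquad J'=[-2n,2n),\qquad\mathcal N=\{j<i:u\in j\}.$$

Every window that starts in $J$ lies in $J'$.

*1) Sources of disagreement:* Call a pair $(j,t)\in\mathcal N\times J$ *exposed* if its window

- (a) contains no slot of $\tilde S_j$, or
- (b) meets $Z_{v,j}$ for some $v\in j$, or
- (c) contains a slot used, in either system, by a packet $(j,s)$ with $s<t$.

A packet that arrives at an unexposed pair takes the same slot in both systems, namely the first slot of $\tilde S_j$ in its window. Let $X$ be the number of packets that arrive at exposed pairs. Each of them accounts for at most two slots of $Z_{u,i}$.

The only other source of disagreement in $I$ is a packet of a link in $\mathcal N$ that arrives before time $-2n$ and is still waiting at time $0$ in the original system. By Lemma 4 and (1), such a packet exists with probability at most

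$$\sum_{x>2n}C_1\beta(x)\le\frac{C_1}{1-e^{-c}}\,\beta(2n).\tag{14}$$

If there is none, then $|Z_{u,i}\cap I|\le2X$.

*2) The total rate of exposed pairs:* Let $\Gamma$ be the sum of $a_j$ over all exposed pairs $(j,t)$. Call $j\in\mathcal N$ *typical* if

$$Y_j(J)\le3(r+1)\xi_jn\quad\text{and}\quad|Z_{v,j}\cap J'|\le4\xi_jn\ \text{ for all }v\in j.$$

By (10) and (11), a link is atypical with probability at most $(r+1)\beta(2n)$. By Markov's inequality, the atypical links have total rate at most $\xi_0/100$, except with probability at most

$$\frac{100(r+1)}{\xi_0}\,\beta(2n).\tag{15}$$

Outside this exceptional event, pairs of types (a) and (b) on atypical links contribute at most $3n\xi_0/100$ to $\Gamma$.

On a typical link, by (8), the number of pairs of types (a) and (b) is at most

$$\big(3(r+1)+4rL_j\big)\xi_jn\le9rL_j\xi_jn\le\frac{\gamma\psi(h_j)}{10}\,n.$$

By (4) and the identity $\xi'=\gamma\psi$, these pairs contribute at most $n(\xi_i+\gamma\eta)/10$ in total.

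In each system, a slot of $J'$ is used by at most one link of $\mathcal N$, since these links share $u$. So there are at most $8nL$ pairs of type (c), and they contribute at most $8nL\eta$.

Adding the three contributions and using (9), we find that outside the event in (15),

$$\Gamma\le n\Big(\frac{3\xi_0}{100}+\frac{\xi_i}{10}+\frac{\xi_0}{10}\Big)\le\frac{n\xi_i}4.$$

*3) The number of exposed packets:* Whether $(j,t)$ is exposed is determined by the arrival variables that precede $A_j(t)$ in the packet order, and $A_j(t)$ is independent of those. Conditioning along this order and using $1+a\le e^a$, we get $\mathbb E[2^Xe^{-\Gamma}]\le1$. Therefore

$$\Pr\big(X>n\xi_i/2,\ \Gamma\le n\xi_i/4\big)\le(e/4)^{n\xi_i/4}\le e^{-n\xi_0/12}\le e^{-cn}.\tag{16}$$

Since $n>n_0$, both $e^{-cn}$ and $\beta(2n)$ are at most $e^{-cn_0}\beta(n)$. So (14), (15) and (16) together give

$$\Pr\big(|Z_{u,i}\cap I|>\xi_in\big)\le C_2e^{-cn_0}\beta(n)\le\beta(n).$$

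By stationarity, the same bound holds for every interval of length $n$. ∎

### C. Proof of Theorem 1

*1) Stability and waiting time tails:* By Lemma 5 and induction, every link is good. Lemma 4 then gives the stationary regime and the bound $\Pr(W_i\ge x)\le C_1e^{cn_0}e^{-cx}$.

Now start the network from any state. Once all links $j<i$ agree with the stationary regime, link $i$ is offered exactly the slots of $S_i$. By Loynes' theorem, it also agrees after a finite time. Hence the network is stable.

*2) Queue overflow:* Put $z=c/(2a_i)$, so that $z\ge3$ by (9). By (12), an interval $I$ of $n\ge0$ slots satisfies

$$\mathbb Ez^{-|S_i\cap I|}\le e^{-\sigma n}+(r+1)\beta(n)\le(r+2)\beta(n).$$

The process $A_i$ is independent of $S_i$, and $\mathbb Ez^{A_i(t)}\le e^{c/2}$. A union bound in (13) gives

$$\Pr(Q_i\ge b)\le z^{-b}(r+2)\sum_{n\ge0}e^{c(n+1)/2}\beta(n)=C_3z^{-b},$$

with a constant $C_3\ge1$. This is at most $(2C_3a_i/c)^b$.

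*3) Mean waiting time:* Letting $n\to\infty$ in (11) shows that a given slot lies in $Z_{u,i}$ with probability at most $\xi_i$. A given slot is used by link $i$ with probability $a_i$.

Suppose that packet $(i,t)$ waits at least $x$ slots, where $x\le L_i$. Then $[t,t+x)$ misses $\tilde S_i$, or meets some $Z_{u,i}$, or contains a slot used by an earlier packet of link $i$. These events are independent of $A_i(t)$, so Lemma 3 gives

$$\Pr(W_i\ge x)\le re^{-\kappa x}+\xi_0/2+rL_i\xi_i+L\eta.$$

For $x>L_i$, use this bound at $x=L_i$. By (8) and (9), for all $x\ge1$,

$$\Pr(W_i\ge x)\le re^{-\kappa x}+3rL_i\xi_i\le re^{-\kappa x}+\frac{6r}{\kappa}\Lambda e^{-\Lambda}.\tag{17}$$

The original system does not depend on $\Lambda$, so we may use two values of it. The first value fixes $c$ and $C$, and hence an $x_0$ with $\sum_{x>x_0}Ce^{-cx}\le1/2$. Choose the second so large that the last term of (17) is at most $1/(2x_0)$. Let $\eta$ be the smaller of the two resulting thresholds. Then

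$$\mathbb EW_i\le1+\sum_{x\ge1}\min\{1,re^{-\kappa x}\}\le1+\frac{1+\log r}{\kappa}.\qquad\blacksquare$$

## VI. Conclusion

For single-hop traffic with independent Bernoulli arrivals and sufficiently small flows, one layered constant priority supports any node load below one. It also gives each link a delay guarantee that does not depend on the network size. Thus, in a large switch with uniform traffic, the factor two lost by constant priorities is due to correlation between links.

The threshold $\eta$ from our proof is doubly exponentially small in a power of $1/\epsilon$, so the theorem gives no useful bound for networks of practical size. We do not know whether a polynomial threshold suffices, or whether every constant priority, layered or not, is stable in a large uniform switch at each fixed load below one.

## Appendix

*Proof of Lemma 3:* We compare the network with the *forest* formed by independent trees $\mathcal T(u,i)$, $u\in i$. Say that the network is *blocked* if $\tilde S_i\cap[t,t+x)=\emptyset$. Say that the forest is blocked if the sets $B^*_{u,i}$ cover $[t,t+x)$. By (7), the forest is blocked with probability at most $re^{-\kappa x}$.

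*1) Restriction to a bounded time range:* Choose $D\ge1$ with $2^{-D}e^{8rLH}\le\zeta/3$. Put $R=DL$ and $T=2R+1$, and assume $\eta\le1/(4rT)$.

Define chains from $(i,t)$ in the forest as in the network, with $(i,t)$ occupying all the roots. Each step of such a chain leads to a packet attached below one of the node copies of its predecessor. The step is therefore specified by a node, a link and a time, and (5) holds in the forest too.

Form the *cut* network and the *cut* forest by deleting all packets that arrive outside $[t-R,t+R]$. In the forest, also delete their subtrees. In either model, if there is no chain of length $D$ from $(i,t)$, then cutting does not change whether the model is blocked. So the cut forest is blocked with probability at most $re^{-\kappa x}+\zeta/3$.

Let $\mathcal E$ be the event that the cut network is blocked, or that the network has a chain of length $D$ from $(i,t)$. It contains the event in the lemma and depends only on arrivals in $[t-R,t+R]$. It remains to couple the two cut models so that, with probability at least $1-\zeta/3$, they are both blocked or both not blocked.

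*2) Exploration:* Keep a record of pairs, which initially consists of $(u,i)$ for $u\in i$. To process a pair $(u,k)$, reveal the packets $(j,s)$ with $u\in j$, $j<k$ and $|s-t|\le R$. For each packet found, append $(v,j)$ for every other node $v$ of $j$.

In the forest, this process visits every node copy of the cut forest. By Lemma 1, the expected number of pairs is at most $2re^{4rTH}$. So it exceeds $M=\lceil12re^{4rTH}/\zeta\rceil$ with probability at most $\zeta/6$.

Run the two explorations together for as long as their records agree, contain at most $M$ pairs, and repeat no node. When $(u,k)$ is processed, give each network variable that has not yet been examined the value of the corresponding forest variable.

Call a link $j<k$ at $u$ *old* if it contains a recorded node other than $u$. Only variables of old links can have been examined before. Any such variable was zero, for otherwise $u$ would also have been recorded with $j\ne k$. Hence the records continue to agree, and no node is repeated, unless one of the following occurs in the forest at this step:

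- A packet is found on an old link. By (2), this has probability at most $TM\eta$.
- Two packets are found whose links share a node other than $u$. By (1) and (2), this has probability at most $\sum_{v\ne u}\big(T\sum_{j\ni u,v}a_j\big)^2\le rT^2\eta$.

Choose $\eta_0\le1/(4rT)$ so that $M(TM+rT^2)\eta_0\le\zeta/6$. Then, with probability at least $1-\zeta/3$, both explorations end with the same packets and with no repeated node.

*3) Agreement of the schedules:* Assume this event, and let $(j,s)$ be a packet found while processing $(u,k)$. Every earlier packet of the cut network that uses $u$ was found in the same step. This includes the earlier packets of link $j$. Every other earlier packet that uses a node $v\in j$ was found while processing $(v,j)$.

So the revealed packets determine their own slots in the cut network. They include all packets of links $j<i$ that use a node of $i$. Since no node is repeated, two of them share a node in the network exactly when they share a node copy in the forest. They therefore take the same slots in both cut models, and the two models are blocked together. It follows that $\Pr(\mathcal E)\le re^{-\kappa x}+\zeta$. ∎
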